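# CONVEX QUADRATIC CONSTRAINTS AND AN EXACT PENALTY FUNCTION: THE WORST-CASE VALUE OF A HESSIAN EVALUATION

Claude

*Autonomous unpublished manuscript*

The exact penalty method of Coleman and Conn postpones accurate second derivatives until a solution appears to be near. We determine how much a limited number of them can achieve. Consider normalized convex problems with a quadratic objective, $m$ quadratic constraints and arbitrarily many variables. For fixed $s$, $m\ge 2s+1$ and penalty parameter, the least worst-case error of a deterministic method using $k$ gradient evaluations and $s$ Hessians of the Lagrangian is of exact order $k^{-2(s+1)}$. We also find the exact order for every placement of the Hessians. In particular, a final Newton phase of fixed length does not improve on the first-order rate $k^{-2}$. The lower bounds hold for problems whose solution has one active constraint and satisfies the strict second-order conditions.

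*Key words:* Nonlinear Programming, Exact Penalty Methods, Lagrangian Hessian, Lower Bounds.

## 1. Introduction

We are concerned with the problem

$$\text{minimize } f(x),\qquad\text{subject to } \phi_i(x)\ge0,\quad i=1,\dots,m, \tag{1.1}$$

and with its exact penalty function

$$p(x)=f(x)+\frac1\mu\sum_{i=1}^m\max(0,-\phi_i(x)). \tag{1.2}$$

Coleman and Conn [4] minimize $p$ using gradients and rank-2 updates, and form an accurate projected Hessian only when a Newton step is to be tried. Under regularity assumptions they prove that Newton steps are eventually always taken [4, Theorem 1]. Convergence is then 2-step superlinear [3]. These results concern a fixed problem and do not say when the final phase begins. Our purpose is to find what such an economy in second derivatives can guarantee uniformly over a class of problems.

We take $f$ and $-\phi_i$ to be convex quadratics, normalized as in Section 4.1, and we fix $0<\mu<1$. The number of variables is unrestricted. Suppose that a deterministic method evaluates $s$ Hessians of the Lagrangian, with multipliers of its own choice. These divide its run into $s+1$ stages, in which it makes at most $k_0,\dots,k_s$ evaluations of all functions and gradients. We show that, if $m\ge2s+1$, the least worst-case value of $p(x)-\min p$ is

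$$\prod_{j=0}^{s}\frac1{(k_j+1)^2}, \tag{1.3}$$

up to factors depending only on $m$ and $\mu$. Three consequences follow.

(i) For fixed $m\ge2s+1$ and $k$ gradient evaluations in all, the best order is $k^{-2(s+1)}$. Evenly spaced Hessians attain it, and adaptive placement does no better.

(ii) In the same range, Hessians confined to a final phase of fixed length leave the order at $k^{-2}$.

(iii) If $k\ge20000m^4/\mu$, the number of Hessians needed for accuracy $\tau$ is $\min(m,\log(1/\tau)/\log k)$, up to absolute multiplicative and additive constants.

We also show, again for $m\ge 2s+1$, that the worst-case error decreases at best linearly even when the projected Hessian at the solution has a condition number bounded in terms of $s$ alone.

The case $s=0$ of (1.3) is the classical first-order theory of Nemirovsky and Yudin [6] and Nesterov [7]. Interior-point methods [8] converge linearly on our class, but use a new Hessian at each iteration. Reuse of Hessians in unconstrained minimization is analysed by Doikov, Chayti and Jaggi [5] and by Adil et al. [1]. The closest lower bounds known to us are those of Zhang et al. [12], for convex functions, and Wu et al. [11], for nonconvex functions. They count gradients and Hessians separately, as we do. Their difficulty comes from the variation of the Hessian with $x$, so it disappears for quadratic data. Arjevani and Shamir [2] give second-order lower bounds for finite sums, where each evaluation concerns a single summand. In our setting all Hessians are constant, all gradients are returned together, and any linear combination of the constraint Hessians is available. The difficulty is to know which combination to ask for.

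Section 2 explains the ideas. Section 3 describes a method attaining (1.3) and the construction of the hard problems. The proofs are in Section 4.

## 2. Motivation

### 2.1. The information used

Write $q_i=-\phi_i$ and

$$L(x,\lambda)=f(x)+\sum_{i=1}^m\lambda_iq_i(x),\qquad G(\lambda)=\nabla^2f+\sum_{i=1}^m\lambda_i\nabla^2q_i .$$

We distinguish three requests. A *value evaluation* returns $f$ and all $\phi_i$ at a point. A *gradient evaluation* also returns all their gradients. A *Hessian evaluation* returns the full matrix $G(\lambda)$ for a chosen $\lambda\in\mathbf R^m$.

The vertical step of [4] needs one additional value evaluation, and its rank-2 updates use gradients. Its projected Hessian [4, (2.30)] is $Z^{\mathrm T}G(\lambda)Z$, where $\lambda_i=1/\mu$ for the violated constraints and $Z$ spans the null space of the nearly active gradients. One Hessian evaluation therefore supplies this matrix exactly. The same three requests cover successive quadratic programming, augmented Lagrangian and interior-point methods.

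### 2.2. How a Hessian is wasted

Suppose that several constraints have agreed, in value and gradient, at every point examined. The method cannot tell which will be active at the solution. Whatever $\lambda$ it selects, we can arrange that two of them turn out to be inactive, and that their curvature conceals that of the others in $G(\lambda)$. The remaining constraints can then contain a new ill-conditioned quadratic, on which $k$ gradients gain only a factor of order $k^2$.

That quadratic is the familiar tridiagonal chain, with directions chosen in response to the method [6, 7]. Our task is to repeat the device after each Hessian, while keeping every earlier answer true and every discarded constraint convex and inactive.

### 2.3. How a Hessian is used

A Hessian is useful if its multipliers are, up to a factor depending on $m$, both nearly optimal and no smaller than any multipliers needed later. It then defines a metric in which the remaining problem has bounded curvature and a nearby solution. Multipliers on a central path have both properties. The second is the near-monotonicity known in linear programming from Vavasis and Ye [10]. An accelerated gradient method restarted in this metric gains a further factor of order $k^2$.

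## 3. Algorithms

Algorithms 1 and 2 form the minimization method. Algorithm 3 constructs a hard problem for a given method. We write $X$ for the Euclidean unit ball, and $\|x\|_M^2=x^{\mathrm T}Mx$ for positive semidefinite $M$.

### 3.1. Minimizing a smoothed penalty function

For $\nu>0$ and $\beta\in(0,1/\mu]^m$ define

$$\psi_i(y)=\max_{0<\lambda\le\beta_i}(\lambda y+\nu\log\lambda),\qquad \Psi(x;\nu,\beta)=f(x)+\sum_{i=1}^m\psi_i(q_i(x)). \tag{3.1}$$

The function $\psi_i$ is convex and continuously differentiable, and the maximum is attained at $\psi_i'(y)=\nu/\max(-y,\nu/\beta_i)$. Let $\ell_y$ be the convex function obtained from $\Psi$ by replacing $f$ and each $q_i$ by its linearization at the point $y$. The following is Nesterov's accelerated method [7], in a form given by Tseng [9].

**Algorithm 1** ($K$ steps from $x\in X$, with matrix $M$).

*Step 1:* $x_0\leftarrow x$, $z_0\leftarrow x$.

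*Step 2:* For $l=0,\dots,K-1$, set $\alpha\leftarrow2/(l+2)$ and $y\leftarrow(1-\alpha)x_l+\alpha z_l$. Make a gradient evaluation at $y$. Let $z_{l+1}$ minimize $\ell_y(z)+\frac\alpha2\|z-z_l\|_M^2$ over $X$, and set $x_{l+1}\leftarrow(1-\alpha)x_l+\alpha z_{l+1}$.

*Step 3:* Return $x_K$.

### 3.2. Minimizing $p$ with $s$ Hessians

**Algorithm 2** (given $k_0,\dots,k_s$).

*Step 1:* $x\leftarrow0$, $\nu\leftarrow2/\mu$, $\beta_i\leftarrow1/\mu$ for all $i$, $M\leftarrow(4m/\mu)I$.

*Step 2:* For $j=0,\dots,s$, change nothing if $k_j\le68m$. Otherwise:

(a) Set $\nu\leftarrow(68m/k_j)^2\nu$.

(b) Replace $x$ by the result of $k_j-1$ steps of Algorithm 1 for $\Psi(\cdot\,;\nu,\beta)$.

(c) Evaluate at $x$, and set $\tilde\lambda_i\leftarrow\psi_i'(q_i(x))$.

(d) If $j<s$, set $\beta_i\leftarrow\min(1/\mu,8m\tilde\lambda_i)$ and $M\leftarrow G(\beta)$.

*Step 3:* Return $x$.

A skipped stage with $j<s$ is regarded as ending with a Hessian evaluation whose result is ignored.

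### 3.3. Constructing a hard problem

Here $m=2s+1$ and $\theta=1/(16m^2)$. The variables are $(x,t)\in\mathbf R^d\times\mathbf R$, and the problem is

$$\text{minimize } t,\qquad\text{subject to } t-\frac{g_i(x)}{3m}\ge0,\quad i=1,\dots,m. \tag{3.2}$$

By the *points* of the method we mean the $x$-parts of its evaluation points and of its output.

Stage $j$ contributes $N_j$ orthonormal vectors $u_{j,1},\dots,u_{j,N_j}$ and weights

$$w_{j,1}\ge\dots\ge w_{j,N_j}>0,\qquad \sum_lw_{j,l}\le B_j, \tag{3.3}$$

where

$$B_0=\frac1{16},\qquad D_j=\Big(\sum_l\frac1{w_{j,l}}\Big)^{-1},\qquad B_{j+1}=\frac{\theta^3D_j}4. \tag{3.4}$$

The rule for the weights is fixed when the stage begins. The length $N_j$ is fixed by the time it ends, and exceeds the number of gradient evaluations in it. Two choices are given in the proof of Theorem 1.

Let $V_j$ be the orthogonal complement of all points and all vectors $u$ from stages before $j$, so that $V_0=\mathbf R^d$. Let $\|x\|_j$ be the length of the projection of $x$ onto $V_j$. Define

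$$\xi_{j,l}(x)=\frac{\theta^{j/2}u_{j,l}^{\mathrm T}x}{2\sqrt{w_{j,l}}}\quad(1\le l\le N_j),\qquad \zeta_0=1,\qquad\zeta_{j+1}=\xi_{j,N_j},\qquad\xi_{j,0}=\zeta_j,$$

and

$$C_j=\sum_{l=1}^{N_j}w_{j,l}(\xi_{j,l}-\xi_{j,l-1})^2,\qquad W_j=C_j+\theta^j\Big(\|x\|_j^2-\sum_l(u_{j,l}^{\mathrm T}x)^2\Big), \tag{3.5}$$

$$P_j=W_j-\theta^{j-1}\|x\|_j^2+\theta D_{j-1}\zeta_j^2,\qquad j=1,\dots,s. \tag{3.6}$$

Each $P_j$ is a homogeneous quadratic form. With vectors $b^j\in\mathbf R^m$ supplied by Lemma 1 below, put

$$g_i^{(j)}=W_0+\sum_{a=1}^jb_i^aP_a,\qquad g_i=g_i^{(s)}. \tag{3.7}$$

A *new vector* means a unit vector orthogonal to all points submitted so far and to all vectors $u$ already chosen. We may assume that the method requests exactly $s$ Hessians, by adding unused requests before its output.

**Algorithm 3** (for $j=0,\dots,s$).

*Step 1:* If $j\ge1$, choose $b^j$ by Lemma 1, using the multipliers $\lambda^1,\dots,\lambda^j$ requested so far.

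*Step 2:* When the $l$th gradient evaluation of the stage is requested, let $u_{j,l}$ be a new vector. Answer all value and gradient evaluations of the stage as if $g_i$ were $g_i^{(j)}$.

*Step 3:* When the next Hessian is requested, or the output is submitted, complete $u_{j,1},\dots,u_{j,N_j}$ with new vectors. Answer the Hessian request, if there is one, as if $g_i$ were $g_i^{(j)}$.

## 4. Convergence results

We give the definitions first, then the lower bounds, then the upper bound and its consequences.

### 4.1. Definitions and assumptions

(i) The parameter $\mu\in(0,1)$ is fixed. The class $\mathcal P_m$ consists of the problems (1.1), in any number $n$ of variables, with the following properties. The functions $f,q_1,\dots,q_m$ are convex polynomials of degree at most two. Their Hessians, and their gradients at the origin, have norm at most 2. The function $p$ attains its minimum $p^*$ over $\mathbf R^n$ at a point of $X$.

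(ii) A *method* is any deterministic rule that selects each request, and finally an output $x$, from the preceding answers. Its *error* is $p(x)-p^*$. Arithmetic and storage are not restricted, and its points need not be feasible or decrease $p$.

(iii) A method may make up to $k_v$ value evaluations, where $k_v$ is arbitrary but independent of the problem and of $n$. These are not charged.

(iv) A method has *schedule* $(k_0,\dots,k_s)$ if it makes at most $s$ Hessian evaluations, and at most $k_j$ gradient evaluations while exactly $j$ Hessians have been received.

(v) A problem is *regular* if $p$ has a unique minimizer and the following hold there: the point is feasible, exactly one constraint is active, that constraint has a unit gradient and multiplier 1, and the projected Hessian of the Lagrangian is positive definite. Since $p$ is convex and $0<1<1/\mu$, this point is the only first-order point of $p$, and it is a strict second-order point in the sense of [4].

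### 4.2. Lower bounds

**Lemma 1.** *We assume that $m=2s+1$ and that $\lambda^1,\dots,\lambda^s\in\mathbf R^m$ are presented in turn. Let $I_0=\{1,\dots,m\}$. Then, on receiving $\lambda^j$, we can choose $I_j\subset I_{j-1}$ with $|I_j|=m-2j$, and $b^j\in\mathbf R^m$, so that*

(1) *$b^j$ is orthogonal to $\lambda^1,\dots,\lambda^j$,*

(2) *$b^j_i=1$ for $i\in I_j$,*

(3) *if $i\in I_{a-1}\setminus I_a$, then $1/m\le1-b_i^a\le m$, and $|b_i^j|\le2^{j-a}m$ for $j\ge a$.*

**Proof.** We maintain a linear map $T_j:\mathbf R^{I_j}\to\mathbf R^m$ with three properties. It preserves the coordinates in $I_j$. Its range is orthogonal to $\lambda^1,\dots,\lambda^j$. For $i\in I_{a-1}\setminus I_a$ with $a\le j$, the entries in row $i$ have modulus at most $2^{j-a}$. Let $T_0$ be the identity.

Given $\lambda^j$, put $h=\pm T_{j-1}^{\mathrm T}\lambda^j$, with the sign chosen so that the sum $H$ of its entries is nonnegative. Choose distinct indices $i^+,i^-$ at which $h$ has its largest entry $h^+$ and its smallest entry $h^-$. Let $I_j=I_{j-1}\setminus\{i^+,i^-\}$.

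If $h=0$, put $\gamma=1$. Otherwise $h^+>0$, and we put $\gamma=(H-h^-)/h^+$. Then $\gamma\le m$. If $h^-\ge0$, then $\gamma\ge1$. If $h^-<0$, then

$$h^+\le H+(m-1)|h^-|\le m(H-h^-),$$

so $\gamma\ge1/m$.

Let $b\in\mathbf R^{I_{j-1}}$ equal 1 on $I_j$, 0 at $i^-$, and $1-\gamma$ at $i^+$. Then $h^{\mathrm T}b=0$ and $\|b\|_1\le2m$. Hence $b^j=T_{j-1}b$ satisfies (1)–(3).

To define $T_j$, let $i^*$ be whichever of $i^+,i^-$ has the larger $|h_i|$. Extend $y\in\mathbf R^{I_j}$ by the value $-\sum_{i\in I_j}h_iy_i/h_{i^*}$ at $i^*$ and by zero at the other index, and apply $T_{j-1}$. If $h=0$, extend by two zeros. Each column of $T_j$ is a column of $T_{j-1}$ plus a multiple, of modulus at most one, of column $i^*$. Thus the bound for each old row at most doubles, and the two newly discarded rows have entries of modulus at most one. $\square$

**Theorem 1.** *We assume that $m\ge2s+1$ and that a method makes at most $s$ Hessian evaluations. Let $c_s=(12(s+1))^{-6(s+1)}$.*

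(1) *If the method has schedule $(k_0,\dots,k_s)$, there is a regular problem in $\mathcal P_m$, with $n=k_v+2\sum_j(k_j+1)+1$, on which its error is at least*

$$c_s\prod_{j=0}^s(k_j+1)^{-2}.$$

(2) *If the method makes at most $k$ gradient evaluations and $\frac12\le\rho<1$, there is a regular problem in $\mathcal P_m$, with $n=k_v+2(k+s+1)+1$, on which its error is at least*

$$c_s(1-\rho)^{2(s+1)}\rho^{2k},$$

*and whose projected Hessian at the solution has its eigenvalues in $[c_s(1-\rho)^2,2]$.*

**Proof.** Surplus constraints can be taken as $\phi_i\equiv1$, so let $m=2s+1$. We run Algorithm 3 with $d=n-1$.

- For (1), take $N_j=k_j+1$ and $w_{j,l}=B_j/N_j$.
- For (2), let $N_j$ be one more than the number of gradient evaluations actually made in stage $j$, and take $w_{j,l}=B_j(1-\rho^2)\rho^{2(l-1)}$.

Both choices satisfy (3.3). There are at most $k_v+\sum N_j$ points and $\sum N_j$ vectors $u$, so a new vector exists whenever one is needed. Note that

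$$D_j\le w_{j,N_j}\le B_j,\qquad D_{j+1}\le B_{j+1}=\theta^3D_j/4. \tag{4.1}$$

*Part 1* [The answers are well defined, and are correct for (3.2).]

Consider a point $x$ submitted in stage $j$. Every vector $u$ chosen after its submission is orthogonal to it. If $x$ is the point of the $l$th gradient evaluation, then $\xi_{j,l}(x),\dots,\xi_{j,N_j}(x)$ vanish. By (3.5), the value and gradient of $W_j$ at $x$ involve no vector after $u_{j,l}$, and do not depend on $N_j$. Likewise, a value evaluation involves only vectors already chosen. So Step 2 can be carried out.

For $a>j$, the form $P_a$ depends only on $\zeta_a(x)$ and on the projection of $x$ onto $V_a$. Both vanish at every point of stage $j$, since $u_{a-1,N_{a-1}}$ is chosen at the end of stage $a-1$. Hence $P_a$ and its gradient vanish there, and the answers are correct for $g_i$.

The $j$th Hessian was computed from $g_i^{(j-1)}$. It is correct because, by Lemma 1,

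$$\sum_i\lambda_i^j\big(g_i-g_i^{(j-1)}\big)=\sum_{a\ge j}\big((\lambda^j)^{\mathrm T}b^a\big)P_a=0 .$$

Since the method is deterministic, it repeats the constructed run when applied to (3.2).

*Part 2* [Estimates for the quadratic forms.]

Let $r=W_0+\sum_{j\ge1}P_j$. This is $g_i$ for the single index $i\in I_s$. Put $V_{s+1}=\{0\}$, and let $\Pi_j$ project onto the part of $V_j$ orthogonal to $V_{j+1}$ and to all $u_{j,l}$. The ranges of the $\Pi_j$ and the vectors $u$ give an orthogonal decomposition of $\mathbf R^d$. Summing (3.5) and (3.6),

$$r=\sum_{j=0}^sC_j+\theta\sum_{j=1}^sD_{j-1}\zeta_j^2+\sum_{j=0}^s\theta^j\|\Pi_jx\|^2. \tag{4.2}$$

A hat will denote the homogeneous quadratic part of a function, which is obtained by replacing $\zeta_0$ by 0. By (4.2), $\hat r$ is positive definite.

The Cauchy–Schwarz inequality gives $C_j\ge D_j(\zeta_{j+1}-\zeta_j)^2$. Apply this with $\zeta_0=0$, use that the $D_j$ decrease, and apply Cauchy–Schwarz again. We obtain

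$$D_{j-1}\zeta_j(x)^2\le j\,\hat r(x)\le m\,\hat r(x),\qquad1\le j\le s+1. \tag{4.3}$$

The weights do not increase within a stage, and $4w_{j,l}\xi_{j,l}^2=\theta^j(u_{j,l}^{\mathrm T}x)^2$. Therefore

$$0\le W_j\le\theta^j\|x\|_j^2+2w_{j,1}\zeta_j^2.$$

In particular $\hat W_0\le\|x\|^2$. For $j\ge1$ we have $2w_{j,1}\le\theta D_{j-1}$, and so

$$-\theta^{j-1}\|x\|_j^2+\theta D_{j-1}\zeta_j^2\;\le\;P_j\;\le\;-\tfrac12\theta^{j-1}\|x\|_j^2+2\theta D_{j-1}\zeta_j^2. \tag{4.4}$$

By (4.1), $D_{j-1}\zeta_j^2\le\frac14\theta^{j-1}\|x\|_{j-1}^2$. Hence

$$|P_j|\le\theta^{j-1}\|x\|_{j-1}^2. \tag{4.5}$$

*Part 3* [For every $i$, $\frac12\hat r\le\hat g_i\le3m\|x\|^2$.]

Lemma 1 gives $|b_i^j|\le2^{j-1}m$ for all $i$ and $j$. By (3.7) and (4.5),

$$\hat g_i\le\Big(1+m\sum_{j\ge1}(2\theta)^{j-1}\Big)\|x\|^2\le3m\|x\|^2 .$$

The lower bound is immediate for $i\in I_s$. Let $i\in I_{a-1}\setminus I_a$ and $\gamma=1-b_i^a\in[1/m,m]$. Then

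$$g_i=r-\gamma P_a+\sum_{j>a}(b_i^j-1)P_j,\qquad|b_i^j-1|\le2^{j-a+1}m. \tag{4.6}$$

By (4.4) and (4.3),

$$-\gamma P_a\ge\frac{\theta^{a-1}}{2m}\|x\|_a^2-2m^2\theta\,\hat r .$$

By (4.5), the sum in (4.6) has modulus at most

$$2m\theta^{a-1}\|x\|_a^2\sum_{j>a}(2\theta)^{j-a}\le8m\theta^{a}\|x\|_a^2=\frac{\theta^{a-1}}{2m}\|x\|_a^2 .$$

Hence $\hat g_i\ge(1-2m^2\theta)\hat r\ge\frac12\hat r$.

*Part 4* [The minimizer $x^*$ of $r$ satisfies $\frac78\le\zeta_j(x^*)\le1$ for $j\le s+1$, and $\|x^*\|_j^2\le8B_j\theta^{-j}$ for $j\le s$.]

By (4.2), $\Pi_jx^*=0$ for all $j$. The remaining coordinates are the $\xi_{j,l}$, $l\ge1$, which we list in order of construction. Truncating them to $[0,1]$ does not increase (4.2). Since the minimizer is unique, they lie in $[0,1]$ at $x^*$.

Add a common increment to $\xi_{j,l}$ and all later coordinates. The derivative of (4.2) in this direction vanishes at $x^*$, so there

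$$w_{j,l}(\xi_{j,l-1}-\xi_{j,l})=\theta\sum_{a=j+1}^sD_{a-1}\zeta_a\le2\theta D_j .$$

Dividing by $w_{j,l}$ and summing over $l$ gives $\zeta_j-\zeta_{j+1}\le2\theta$. Thus $\zeta_j\ge1-2m\theta\ge\frac78$.

Finally $(u_{a,l}^{\mathrm T}x^*)^2\le4w_{a,l}\theta^{-a}$. By (3.3) and (4.1),

$$\|x^*\|_j^2\le\sum_{a\ge j}4B_a\theta^{-a}\le8B_j\theta^{-j}.$$

*Part 5* [Problem (3.2) is regular and belongs to $\mathcal P_m$.]

For $j\ge1$, Part 4 gives $\theta^{j-1}\|x^*\|_j^2\le2\theta^2D_{j-1}$ and $\zeta_j(x^*)^2\ge\frac34$. By (4.4),

$$\tfrac12\theta D_{j-1}\le P_j(x^*)\le2\theta D_{j-1}.$$

For $i\in I_{a-1}\setminus I_a$, (4.6) and (4.1) now give

$$g_i(x^*)-r(x^*)\le\theta D_{a-1}\Big(-\frac1{2m}+4m\sum_{j>a}(2\theta^3)^{j-a}\Big)<0 .$$

Let $t^*=r(x^*)/(3m)$. Then $(x^*,t^*)$ is feasible, and only the constraint in $I_s$ is active. Its gradient there is $(0,1)$, which is also the gradient of the objective, so its multiplier is 1. The projected Hessian is $\nabla^2r/(3m)$, which is positive definite. Moreover

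$$p(x,t)\ge t+\frac1\mu\max\Big(0,\frac{r(x)}{3m}-t\Big)\ge\frac{r(x)}{3m}, \tag{4.7}$$

and the second inequality is strict unless $t=r(x)/(3m)$. So $(x^*,t^*)$ is the unique minimizer of $p$, and $p^*=t^*$.

We have $\|x^*\|^2\le8B_0=\frac12$ and $0\le r(x^*)\le r(0)\le\frac1{16}$, so the minimizer lies in the unit ball. Part 3 gives convexity and the bound on the Hessians. Since $\|\nabla g_i(0)\|=\sqrt{w_{0,1}}\le\frac14$, the bound on the gradients also holds.

*Part 6* [The error is at least $D_s/(4m^2)$, and the stated bounds follow.]

The vector $u_{s,N_s}$ is chosen after the output $(x,t)$ is submitted, so $\zeta_{s+1}(x)=0$. By (4.7), (4.3) and Part 4,

$$p(x,t)-p^*\ge\frac{\hat r(x-x^*)}{3m}\ge\frac{D_s\,\zeta_{s+1}(x^*)^2}{3m^2}\ge\frac{D_s}{4m^2}.$$

By (3.4),

$$\frac{D_s}{4m^2}=\frac{(16384m^6)^{-s}}{64m^2}\prod_{j=0}^s\frac{D_j}{B_j}\ge(6m)^{-6(s+1)}\prod_{j=0}^s\frac{D_j}{B_j}\ge c_s\prod_{j=0}^s\frac{D_j}{B_j}.$$

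*Case 1:* With constant weights, $D_j/B_j=(k_j+1)^{-2}$. This proves (1).

*Case 2: * With geometric weights,

$$D_j\ge(1-\rho^2)w_{j,N_j}\ge B_j(1-\rho)^2\rho^{2(N_j-1)},$$

and $\sum_j(N_j-1)\le k$. This gives the error bound in (2).

For the eigenvalues, number all weights and coordinates consecutively, across stages, and put $y_l=\sqrt{w_l}\,\xi_l$. Successive weights have ratio at most $\rho^2$. Between stages this follows from (4.1) and $\rho\ge\frac12$. Hence

$$\sum_j\hat C_j=y_1^2+\sum_{l>1}\Big(y_l-\sqrt{w_l/w_{l-1}}\;y_{l-1}\Big)^2\ge(1-\rho)^2\|y\|^2 .$$

With (4.2) this yields $\hat r\ge\frac14\theta^s(1-\rho)^2\|x\|^2$. The least eigenvalue of $\nabla^2r/(3m)$ is therefore at least $\theta^s(1-\rho)^2/(6m)\ge c_s(1-\rho)^2$. The largest is at most 2 by Part 3. $\square$

### 4.3. The upper bound

**Lemma 2.** *We assume that $M-G(\beta)$ is positive semidefinite, that $K\ge1$, and that $\bar x$ minimizes $\Psi=\Psi(\cdot\,;\nu,\beta)$ over $X$. Then Algorithm 1 gives*

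$$\Psi(x_K)-\Psi(\bar x)\le\frac{2\|x-\bar x\|_M^2}{(K+1)^2}.$$

**Proof.** The argument is standard [9]. Since $0<\psi_i'\le\beta_i$,

$$\ell_y(z)\le\Psi(z)\le\ell_y(z)+\tfrac12\|z-y\|_M^2 .$$

Now $x_{l+1}-y=\alpha(z_{l+1}-z_l)$. Using convexity of $\ell_y$ and then the definition of $z_{l+1}$,

$$\begin{aligned}\Psi(x_{l+1})&\le(1-\alpha)\ell_y(x_l)+\alpha\big(\ell_y(z_{l+1})+\tfrac\alpha2\|z_{l+1}-z_l\|_M^2\big)\\&\le(1-\alpha)\Psi(x_l)+\alpha\Psi(\bar x)+\tfrac{\alpha^2}2\big(\|\bar x-z_l\|_M^2-\|\bar x-z_{l+1}\|_M^2\big).\end{aligned}$$

With $\delta_l=\Psi(x_l)-\Psi(\bar x)\ge0$, this reads

$$(l+2)^2\delta_{l+1}\le l(l+2)\delta_l+2\big(\|\bar x-z_l\|_M^2-\|\bar x-z_{l+1}\|_M^2\big).$$

Sum over $l$, noting that $l(l+2)$ is zero for $l=0$ and is at most $(l+1)^2$ in general. $\square$

For each $\nu>0$, take all $\beta_i=1/\mu$ and fix a minimizer $x(\nu)$ of $\Psi$ over $X$. Let $\lambda_i(\nu)=\psi_i'(q_i(x(\nu)))$.

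**Lemma 3.** *We assume that the problem belongs to $\mathcal P_m$. Then*

(1) *$x(\nu)$ minimizes $L(\cdot,\lambda(\nu))$ over $X$, and $p(x(\nu))-m\nu\le L(x(\nu),\lambda(\nu))\le p^*$,*

(2) *if $z\in X$ and $p(z)\le p^*+2m\nu$, then $\|z-x(\nu)\|_{G(\lambda(\nu))}^2\le6m\nu$,*

(3) *if $0<\nu'\le\nu$, then $\lambda(\nu')\le2m\lambda(\nu)$.*

**Proof.** (a) *Values.* The functions $\Psi$ and $L(\cdot,\lambda(\nu))$ are convex and have the same gradient at $x(\nu)$, so this point minimizes both over $X$. If $\lambda$ maximizes $\lambda y+\nu\log\lambda$ over $(0,1/\mu]$, then

$$0\le\max(0,y)/\mu-\lambda y\le\nu. \tag{4.8}$$

Also $L(\cdot,\lambda(\nu))\le p$ everywhere, and $X$ contains a minimizer of $p$. This proves (1).

(b) *Distances.* Since $L(\cdot,\lambda(\nu))$ is quadratic and is minimized over $X$ at $x(\nu)$,

$$\tfrac12\|z-x(\nu)\|_{G(\lambda(\nu))}^2\le L(z,\lambda(\nu))-L(x(\nu),\lambda(\nu))\le p(z)-(p^*-m\nu).$$

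This proves (2).

(c) *Multipliers.* Write $x,\lambda$ for the quantities at $\nu$, and $x',\lambda'$ for those at $\nu'$. Optimality in (3.1) gives

$$(q_i(x)+\nu/\lambda_i)(\lambda_i'-\lambda_i)\le0,\qquad(q_i(x')+\nu'/\lambda_i')(\lambda_i-\lambda_i')\le0 .$$

Adding $L(x,\lambda)\le L(x',\lambda)$ and $L(x',\lambda')\le L(x,\lambda')$ gives

$$\sum_i(q_i(x)-q_i(x'))(\lambda_i'-\lambda_i)\ge0 .$$

Therefore

$$\nu\sum_i(\lambda_i'/\lambda_i-1)+\nu'\sum_i(\lambda_i/\lambda_i'-1)\le0,$$

and so $\sum_i\lambda_i'/\lambda_i\le m(1+\nu'/\nu)\le2m$. $\square$

**Theorem 2.** *We assume that the problem belongs to $\mathcal P_m$. Then Algorithm 2 has schedule $(k_0,\dots,k_s)$, and its error is at most*

$$\frac{4m}\mu\prod_{j=0}^s\Big(\frac{70m}{k_j+1}\Big)^2 .$$

**Proof.** The schedule is evident. We show that the following hold at the start of each stage, for all $0<\nu'\le\nu$:

(A) $p(x)\le p^*+2m\nu$;

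(B) $\beta_i\ge\min(1/\mu,2\lambda_i(\nu'))$ for all $i$;

(C) $M-G(\beta)$ is positive semidefinite, and $\|x-x(\nu')\|_M^2\le384m^2\nu$.

We also show that (A) holds at the end.

Initially $p$ has a subgradient of norm at most $2(1+m/\mu)\le4m/\mu$ at the origin, which gives (A). The same number bounds $\|G(\beta)\|$, which gives (C). Statement (B) is immediate. A skipped stage changes nothing.

Consider a stage that is executed. Let $\nu$ now denote its reduced value, let $x$ be the new point, and write $\bar x=x(\nu)$ and $\lambda=\lambda(\nu)$.

*Part 1* [$\frac12\lambda<\tilde\lambda<2\lambda$.]

By (B), $\lambda\le\beta$. So, for $z\in X$,

$$\Psi(z;\nu,\beta)\ge L(z,\lambda)+\nu\sum_i\log\lambda_i\ge L(\bar x,\lambda)+\nu\sum_i\log\lambda_i=\Psi(\bar x;\nu,\beta).$$

Thus Lemma 2 applies with this $\bar x$. By (C) and Step 2(a),

$$\Psi(x)-\Psi(\bar x)\le\frac{768}{68^2}\,\nu\le\frac\nu6. \tag{4.9}$$

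Let $\eta_i=\lambda_i/\tilde\lambda_i$. Optimality of $\tilde\lambda_i$ in (3.1) gives $q_i(x)(\tilde\lambda_i-\lambda_i)\ge\nu(\eta_i-1)$. Hence

$$\Psi(x)-\Psi(\bar x)\ge L(x,\lambda)-L(\bar x,\lambda)+\nu\sum_i(\eta_i-1-\log\eta_i).$$

The difference of the Lagrangians and each summand are nonnegative. So $\eta_i-1-\log\eta_i\le\frac16$, which forces $\frac12<\eta_i<2$.

*Part 2* [(A) holds at the new point.]

If $\beta_i<1/\mu$, then $\tilde\lambda_i<2\lambda_i\le\beta_i$. Consequently, for every $i$, $\tilde\lambda_i$ is also the maximizer in (3.1) over $(0,1/\mu]$, and (4.8) applies. With (4.9) and Lemma 3(1),

$$p(x)\le L(x,\tilde\lambda)+m\nu\le L(\bar x,\lambda)+\frac\nu6+\nu\sum_i\log\eta_i+m\nu\le p^*+2m\nu .$$

*Part 3* [Step 2(d) restores (B) and (C).]

Let $\nu'\le\nu$. By Lemma 3(3) and Part 1, $2\lambda(\nu')\le4m\lambda\le8m\tilde\lambda$. This is (B).

The new $\beta$ is at most $16m\lambda$, so $16mG(\lambda)-M$ is positive semidefinite. Lemma 3(2) applies to $x$ by Part 2, and to $x(\nu')$ by Lemma 3(1). Thus $\|x-x(\nu')\|_{G(\lambda)}^2\le24m\nu$, and (C) follows.

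Finally, stage $j$ multiplies $\nu$ by 1 if $k_j\le68m$, and by $(68m/k_j)^2$ otherwise. Either factor is at most $(70m/(k_j+1))^2$. Since $\nu$ starts at $2/\mu$, (A) completes the proof. $\square$

### 4.4. Consequences

Let $E(k,s)$ be the infimum of the worst-case error on $\mathcal P_m$, over all methods using at most $k$ gradient evaluations and $s$ Hessian evaluations in any order.

**Corollary 1.** *We assume that $m\ge2s+1$. Then*

$$\frac{c_s}{(k+1)^{2(s+1)}}\le E(k,s)\le\frac{4m}\mu\Big(\frac{70m(s+1)}{k+1}\Big)^{2(s+1)}.$$

*The upper bound holds for every $m$. If, in addition, a method makes at most $w$ gradient evaluations after its first Hessian, its worst-case error is at least $c_s(w+1)^{-2s}(k+1)^{-2}$.*

**Proof.** Every such method has schedule $(k,\dots,k)$, and in the last case it has schedule $(k,w,\dots,w)$. Apply Theorem 1(1). For the upper bound, apply Theorem 2 with $k_j=\lfloor k/(s+1)\rfloor$, noting that $k_j+1\ge(k+1)/(s+1)$. $\square$

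**Corollary 2.** *We assume that $k\ge20000m^4/\mu$ and $0<\tau<1$. Let $T=\log(1/\tau)/\log(k+1)$, and let $s^*$ be the least $s$ with $E(k,s)\le\tau$. Then*

$$\tfrac14\min(m,T)-1\le s^*\le\min(m,T)+1 .$$

**Proof.** If $m<2s^*+1$, then $s^*\ge m/2$. Otherwise $(12(s^*+1))^6\le(12m)^6\le(k+1)^2$. Corollary 1 then gives $\tau\ge(k+1)^{-4(s^*+1)}$, that is, $s^*+1\ge T/4$.

One gradient evaluation and $m+1$ Hessians determine the problem, so $s^*\le m+1$. For $s\le m$ we have $70m(s+1)\le\sqrt{k+1}$ and $4m/\mu\le k+1$, so $E(k,s)\le(k+1)^{-s}$. Hence $s^*\le\lceil T\rceil$ when $T\le m$. $\square$

## 5. Concluding remarks

These results do not conflict with [3, 4], since the hard problem depends on the method and its budget. They limit any uniform version of that theory. For $m\ge2s+1$, no deterministic choice of activity tolerance, dropping rule, penalty parameter, quasi-Newton formula, line search or vertical steps improves the order (1.3).

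Poor conditioning at the solution is not the only obstacle. With $\rho=\frac12$, Theorem 1(2) leaves an error of order $4^{-k}$, although the multiplier and active gradient are fixed and the projected Hessian has a spectrum bounded in terms of $s$ alone. What becomes small is the slack of the inactive constraints, which is the quantity that the tolerance $\epsilon$ of [4] must resolve.

Three limitations should be noted. The lower bounds are for deterministic methods, and need a number of variables that grows with the evaluation budget. The upper bound counts evaluations, and assumes that the convex subproblems of Algorithm 1 are solved exactly. Finally, we have not determined the exponent of $k$ for $m/2\le s\le m$, the range between that of Theorem 1 and the point at which the problem is completely known.
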